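# Selection boundaries for integrative sparse principal component analysis with shared supports, signs and magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrative sparse PCA pools datasets whose first principal components have similar supports, signs or magnitudes. We determine what each kind of similarity can achieve when the datasets are too small to be analyzed separately. Each dataset has $n$ Gaussian observations in dimension $d$. Its leading eigenvalue lies between $d^\alpha$ and $d$, its other eigenvalues are at most 1 with arbitrary eigenvectors, and its loadings are spread over a common set of at most $d^\beta$ variables, $0<\beta<1$. For fixed $n$, polynomially many datasets identify this set if $n\alpha>\beta$. If $n\alpha<\beta$, then in the worst case $\exp(d^{\beta-n\alpha+o(1)})$ datasets are necessary and sufficient to find a fifth of it. Shared signs move the boundary for exact selection to $n\alpha=\beta/2$. If the loading vectors are also within angle $d^{-\gamma}$ of each other, it moves to $n\alpha=\beta/2-\gamma$. Below these two boundaries, the minimax number of errors attainable with polynomially many datasets is $d^{\beta-2\gamma-2n\alpha+o(1)}$, where $\gamma=0$ for signs alone. We also find the critical sample size per dataset when the eigengap is fixed, and show that shared signs halve it.

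**Keywords:** Integrative analysis; Minimax lower bound; Sign similarity; Sparse PCA

## 1. Introduction

Sparse principal component analysis (SPCA) is often applied to studies with many variables and few subjects. For one study of fixed size, Shen et al. [11] located the boundary of consistency at $\alpha=\beta$, where $d^\alpha$ is the leading eigenvalue and $d^\beta$ is the number of nonzero loadings. Fang et al. [5] proposed analyzing several studies jointly. Their iSPCA method encourages shared supports, and its two contrasted versions encourage similar signs and similar magnitudes. Their simulations show clear gains, especially from the signs. Their theorems, however, require $\alpha>\beta$ in every dataset. This leaves open whether integration moves the boundary, and whether signs and magnitudes supply information that supports do not.

Several studies address related questions. Banerjee and Honorio [1] recover a support from the pooled covariance when the individual covariances are random perturbations of a common matrix. Li et al. [9] transfer estimated principal subspaces between studies. The closest threshold in the size of a dataset is due to Duchi et al. [4]. To learn a subspace containing the users' *means* under arbitrary noise covariances, two observations per user suffice and one does not. Vandermeulen and Scott [13] give the group size needed to identify a finite mixture.

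We answer both questions for variable selection in the eigengap model of SPCA [8,14]. With shared supports, integration moves the boundary from $\alpha=\beta$ to $n\alpha=\beta$. Below this boundary, polynomially many datasets yield only a vanishing fraction of the important variables in the worst case. We find the logarithm of the required number of datasets up to polylogarithmic factors. With shared signs, almost all important variables can be found for every $\alpha>0$, and all of them when $2n\alpha>\beta$. We also determine the error that remains under sign and magnitude similarity. The lower bounds apply to all procedures, with no computational restriction.

Unbiased estimation of powers of a covariance matrix is used by Kong and Valiant [7], and the use of Chebyshev polynomials with moment-matching priors is well established [15]. Moment matching for invariant matrix ensembles appears in [6]. Our main technical step goes further than matching finitely many moments. We construct priors under which the *entire distribution* of a dataset is the same up to an exponentially small error, although the supports differ. It can be viewed as a multivariate counterpart of the Robbins–Pitman representation of $\lambda\chi_1^2$ as a mixture of chi-squared distributions [10].

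Section 2 presents the estimators and their properties, and Section 3 discusses the scope of the results. All proofs are in the Appendix.

## 2. Methods

### 2.1. Integrative analysis

We observe $M$ independent datasets. Dataset $m$ consists of $X_1^{(m)},\ldots,X_n^{(m)}$, iid from $\mathcal N(0,\Sigma^{(m)})$ in $\mathbb R^d$. Let $\lambda_1^{(m)}\ge\lambda_2^{(m)}\ge\cdots$ be the eigenvalues of $\Sigma^{(m)}$, and let $u^{(m)}$ be its first unit eigenvector. The target is
$$A=\{i:u_i^{(m)}\ne0\text{ for some }m\}.$$
The estimators use a bound $k$ on $|A|$, a lower bound $\lambda>1$ on the leading eigenvalues, and the normalization $\lambda_2^{(m)}\le1$.

Let $T_n$ be the Chebyshev polynomial of degree $n$. The boundaries depend on $n$ and $\lambda$ through
$$L=T_n(2\lambda-1).$$
For fixed $n$, $L\asymp\lambda^n$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

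### 2.2. Selection based on shared supports

Write $f(x)=T_n(2x-1)/L=\sum_{j=0}^nf_jx^j$. Let $\hat F$ be the symmetric part of
$$\frac1M\sum_{m=1}^M\sum_{j=0}^nf_j\prod_{l=1}^jX_l^{(m)}X_l^{(m)\top}.$$
It is unbiased for $F=M^{-1}\sum_mf(\Sigma^{(m)})$. Our first estimator is $\hat A_0=\{i:\hat F_{ii}>1/(8k)\}$.

For $L\le k$ we need statistics of degree much higher than $n$. Put
$$g(x)=x\{1+T_{n-1}(2x-1)\}/2,\qquad K=\lceil(k/L)\log^2k\rceil,$$
and factor $1-wg(x)=\prod_{j=1}^n\{1-z_j(w)x\}$. For a set $S$ of $k$ variables, define
$$\hat b^{(m)}(S)=\operatorname{Re}\frac1{2\pi \mathrm i}\oint_{|w|=(100nd)^{-n}}\exp\Big\{\frac12\sum_{j=1}^nz_j(w)\|X_{j,S}^{(m)}\|^2\Big\}\frac{dw}{w^{K+1}}.$$
Truncate these statistics at $\pm8V$, where $V=2(100nd)^{2nK}$, and average over $m$. Let $\hat A_1$ be a set $S$ that maximizes the average.

### 2.3. Selection based on signs and magnitudes

Let $\rho\le1$ bound the sine of the angle between any two loading vectors, and let $\hat v$ be the first eigenvector of $\hat F$. Set $U=\hat v$ if $\rho\le1/10$, and $U=I_d$ otherwise. Solve
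$$\max_{\omega\in[0,1]^d}\ \sum_i\omega_i\quad\text{subject to}\quad\|U^\top\hat F\operatorname{diag}(\omega)\hat FU\|\le(20\rho/L)^2,\tag{1}$$
and put $\hat A_2=\{i:\omega_i<1/2\}$. Reweighting under a spectral constraint is an idea from robust mean estimation [3].

### 2.4. Statistical properties

Throughout, $d\to\infty$, $k=o(d)$, $\log d=O(\log k)$, and $\lambda_0\le\lambda\le d$ for a fixed $\lambda_0>1$. The quantities $n$, $\lambda$, $\rho$ and $M$ may depend on $d$. Put $M_0=(21d)^{2n+3}$.

**Condition 1.** For every $m$, $\lambda\le\lambda_1^{(m)}\le d$ and $\lambda_2^{(m)}\le1$.

**Condition 2.** We have $|A|\le k$ and
$$\frac1k\sum_{i\in A}|u_i^{(m)}|\ge\frac1{2\sqrt k}\ \text{ for every }m,\qquad\frac1M\sum_{m=1}^M|u_i^{(m)}|\ge\frac1{2\sqrt k}\ \text{ for every }i\in A.$$

**Condition 3.** The eigenvectors can be oriented so that $u_i^{(m)}u_i^{(l)}\ge0$ for all $i,m,l$. Moreover, $\sin\angle(u^{(m)},u^{(l)})\le\rho$ for all $m,l$, where $\rho\in[1/d,1]$.

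Condition 1 allows the signal strengths and the remaining covariance structure to differ across datasets. Condition 2 constrains only average loadings, so individual supports may differ. Condition 3 with $\rho=1$ expresses sign similarity alone. Smaller values of $\rho$ add magnitude similarity.

**Theorem 1.** *Consider the model defined by Conditions 1–2.*

*(a) If $L\ge32k$ and $M\ge M_0$, then $\hat A_0=A$ with probability at least $1-1/d$.*

*(b) Suppose that $k\le M\le\exp\{k/(L\log^5k)\}$. For every estimator with $|\hat A|\le k$, there are covariances in the model for which $\mathrm E|\hat A\cap A|=o(k)$. They can be chosen so that all $u^{(m)}$ have the same support, of size $k$.*

*(c) If $32\le L\le k$ and $M\ge\exp\{(k/L)\log^5k\}$, then $|\hat A_1\cap A|\ge k/5$ with probability tending to 1, uniformly over the model. If also $|u_i^{(m)}|\ge1/(2\sqrt k)$ for all $m$ and $i\in A$, then $|A\setminus\hat A_1|=o(k)$ on the same event.*

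Thus the transition is abrupt. A polylogarithmic change in $L$ separates exact selection with $M_0$ datasets from the failure to find any fixed fraction of $A$.

The next theorem also treats estimation of the consensus direction $\bar u$, defined as the first eigenvector of $M^{-1}\sum_mu^{(m)}u^{(m)\top}$.

**Theorem 2.** *Consider the model defined by Conditions 1–3.*

*(a) If $L\ge4$ and $M\ge M_0$, then with probability at least $1-1/d$,*
$$|\hat A_2\,\triangle\,A|\le Ck\rho^2/L^2$$
*for an absolute constant $C$. If also $\rho\le1/10$ and the $\lambda_1^{(m)}$ are equal, then $\sin\angle(\hat v,\bar u)\le9\rho/L$ on the same event.*

*(b) Suppose that $M\ge k$ and*
$$r=\Big\lfloor\frac{k\rho^2}{L^2\log^{14}M}\Big\rfloor\ge1.$$
*For every estimator $\hat A$, there are covariances in the model for which $|\hat A\triangle A|\ge r/2$ with probability at least $1/2-o(1)$. In the same sense, every estimator of $\bar u$ has sine error at least $\rho/(12L\log^7M)$. The covariances can be chosen with $\lambda_1^{(m)}=\lambda$ and with all loadings on $A$ equal to $\{1+o(1)\}/\sqrt k$.*

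With shared signs, the error therefore decreases gradually as $L$ grows. Enlarging the number of datasets beyond $M_0$ can reduce it only by powers of $\log M$. Substituting $L\asymp d^{n\alpha}$ gives the boundaries in the asymptotic regime of [5,11].

**Corollary 1.** *Fix $n\ge1$, $\alpha,\beta\in(0,1)$ and $\gamma\in(0,1]$. Let $\lambda=d^\alpha$ and $k=\lfloor d^\beta\rfloor$, and assume Conditions 1–2. The best worst-case performance attainable with polynomially many datasets is as follows.*

| Similarity | Exact selection if | If the inequality is strictly reversed |
|---|---|---|
| Supports only | $n\alpha>\beta$ | Only $o(k)$ of $k$ selected variables are important |
| Signs ($\rho=1$) | $n\alpha>\beta/2$ | $d^{\beta-2n\alpha+o(1)}$ errors |
| Signs and magnitudes ($\rho=d^{-\gamma}$) | $n\alpha>\beta/2-\gamma$ | $d^{\beta-2\gamma-2n\alpha+o(1)}$ errors |

*In each case of the last column, exact selection remains impossible with $\exp(d^c)$ datasets for some $c>0$. In the first case, $\exp(d^{\beta-n\alpha+o(1)})$ datasets are necessary and sufficient to find $k/5$ important variables.*

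For fixed $\lambda$, we instead have $L\asymp\exp\{n\operatorname{arccosh}(2\lambda-1)\}$. Since surplus observations may be discarded, we obtain the following.

**Corollary 2.** *Fix $\lambda>1$ and $\epsilon\in(0,1)$. Under Conditions 1–2, let $n^*=\log k/\operatorname{arccosh}(2\lambda-1)$. If Condition 3 with $\rho=1$ is added, let $n^*$ be half this value. When $n\ge(1+\epsilon)n^*$, exact selection is possible with $\exp\{O(\log^2k)\}$ datasets. When $n\le(1-\epsilon)n^*$, uniformly consistent exact selection is impossible for $k\le M\le\exp(k^c)$, for some $c>0$.*

**Remark.** Corollary 1 also holds when all non-leading eigenvalues must lie in $[1/2,1]$. Apply the lower bounds with $2\lambda-1$ in place of $\lambda$, then add independent white noise and rescale, so that $\Sigma$ becomes $(\Sigma+I)/2$. This changes $L$ by a bounded factor. The resulting matrices satisfy the eigenvalue condition (4) of [5] with $\theta^{(m)}=0$.

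### 2.5. Computation

The matrix $\hat F$ takes $O(Mnd^2)$ operations to compute, and (1) is a semidefinite program. Hence the performance in the table is attained in polynomial time. The estimator $\hat A_1$ uses exhaustive search, and serves to show that Theorem 1(b) is sharp.

## 3. Discussion

The three kinds of similarity considered in [5] lead to three different statistical limits. For exact selection, shared signs are worth a doubling of every sample size. For approximate selection at fixed $n$, they remove the boundary altogether. These are statements about the information in the data, and we do not claim that the penalized estimators of [5] attain the limits.

The lower bounds rely on the unknown covariance outside the first component. We impose no mixing condition on it. If it is known to be white, pooled variances identify $A$ from polynomially many datasets for every $\alpha>0$. Theorem 1(b) uses loadings that are uniform on a sphere, so some individual loadings are small. We have not shown that it persists when every loading is of order $k^{-1/2}$. Finally, neither $M_0$ nor the logarithmic powers have been optimized.

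## Appendix

### Proof of Theorems 1(a) and 2(a)

The coefficients of $T_n(2x-1)$ alternate in sign, so $\sum_j|f_j|=T_n(3)/L\le6^n/L$. Also $\operatorname{tr}\Sigma^{(m)}\le2d$, which gives $\mathrm E\|X_l^{(m)}\|^4\le12d^2$. By independence and Minkowski's inequality,
$$\mathrm E\|\hat F-F\|_F^2\le(21d)^{2n}/(ML^2).$$
For $M\ge M_0$, the event $\|\hat F-F\|\le1/(dL)$ thus has probability at least $1-1/d$. We work on this event.

Since $|f|\le1/L$ on $[0,1]$ and $f\ge1$ on $[\lambda,\infty)$,
$$f(\Sigma^{(m)})=w_mu^{(m)}u^{(m)\top}+R_m,\qquad w_m\ge1,\quad R_mu^{(m)}=0,\quad\|R_m\|\le1/L.\tag{2}$$
Let $P=M^{-1}\sum_mw_mu^{(m)}u^{(m)\top}$. Then $\|\hat F-P\|\le2/L$. The rows of $P$ outside $A$ vanish, and $P_{ii}\ge1/(4k)$ on $A$ by Condition 2. This proves Theorem 1(a).

Now assume Condition 3, and put $\delta=20\rho/L$. We claim that, for some $y$ with $\|y\|\le1$,
$$\|(\hat F-P)U\|\le\delta,\qquad|(PUy)_i|\ge1/(4\sqrt k)\quad(i\in A).\tag{3}$$
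If $\rho>1/10$, take $y_i=\pm k^{-1/2}$ on $A$, with the common sign of variable $i$, and $y_i=0$ elsewhere. Then $y^\top u^{(m)}\ge1/2$ for every $m$, and (3) follows from Conditions 2–3.

If $\rho\le1/10$, let $v$ be the first eigenvector of $P$ and let $\bar w=\operatorname{tr}P\ge1$. Evaluating $P$ at $u^{(1)}$ shows that $\lambda_1(P)\ge(1-\rho^2)\bar w$, so $\lambda_2(P)\le\rho^2\bar w$. It also follows that $\sin\angle(v,u^{(m)})\le\rho$ for some $m$, and hence that this sine is at most $2\rho$ for all $m$. By (2),
$$\|\hat Fv-\lambda_1(P)v\|\le3\rho/L.$$
All eigenvalues of $\hat F$ except the first are at most $\rho^2\bar w+2/L\le\lambda_1(P)-1/3$. Expanding $v$ in the eigenvectors of $\hat F$ gives $\sin\angle(\hat v,v)\le9\rho/L$. When the $\lambda_1^{(m)}$ are equal, $v=\bar u$, which proves the estimation bound.

In general, we have shown that $\sin\angle(\hat v,u^{(m)})\le5\rho\le1/2$. The numbers $\hat v^\top u^{(m)}$ therefore have modulus at least $\sqrt3/2$. They have a common sign because $u^{(m)\top}u^{(l)}\ge0$. Together with (2) and Conditions 2–3, this gives (3) with $y=1$.

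By (3), the indicator of $A^c$ is feasible in (1). Any feasible $\omega$ satisfies $\|\operatorname{diag}(\omega)^{1/2}PUy\|\le2\delta$, so $\sum_{i\in A}\omega_i\le64k\delta^2$. Optimality gives $\sum_{i\notin A}(1-\omega_i)\le\sum_{i\in A}\omega_i$. Hence $|\hat A_2\triangle A|\le256k\delta^2$. □

### Proof of Theorem 1(c)

We suppress the index $m$. The polynomial $g$ maps $[0,1]$ into $[0,1]$, has $g(1)=1$, and is increasing and convex on $[1,\infty)$. Since $T_n(y)\le2yT_{n-1}(y)$ for $y\ge1$, we have $\Lambda:=g(\lambda_1)\ge L/8\ge4$.

Let $b(S)$ be the coefficient of $w^K$ in
$$\det\{I-wg(\Sigma_{SS})\}^{-1/2}.\tag{4}$$
This series is a product of series with nonnegative coefficients. For a $k$-set $S_0\supseteq A$, keeping only the leading eigenvalue gives
$$b(S_0)\ge4^{-K}\binom{2K}{K}\Lambda^K\ge\frac{\Lambda^K}{2K}\ge2.$$

Put $\delta=1/\log k$, and suppose that $\|u_{S^c}\|^2\ge\delta$. We have $\Sigma_{SS}\preceq I+(\lambda_1-1)u_Su_S^\top$. By convexity, the largest eigenvalue of $g(\Sigma_{SS})$ is at most $(1-\delta)\Lambda+\delta\le(1-3\delta/4)\Lambda$. The others lie in $[0,1]$. Evaluating (4) at $w=1/\{(1-\delta/2)\Lambda\}$ yields
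$$b(S)\le2\delta^{-1/2}\Lambda^K\exp(-\delta K/2+16k/L)\le b(S_0)/2\tag{5}$$
for large $k$.

For $|x|\le16nd$, we have $|g(x)|<(100nd)^n$. On the contour defining $\hat b(S)$, it follows that $|z_j(w)|\le1/(16nd)$. There the exponential in the integrand has second absolute moment at most 2, and its mean is
$$\prod_{j=1}^n\det\{I-z_j(w)\Sigma_{SS}\}^{-1/2},$$
which equals (4). By Cauchy's formula, $\mathrm E\hat b(S)=b(S)$. Also $\mathrm E\hat b(S)^2\le V$, so truncation at $\pm8V$ changes the mean by at most $1/8$.

By Hoeffding's inequality and a union bound, all truncated averages are within $1/4$ of $M^{-1}\sum_mb^{(m)}(S)$ with probability tending to 1, provided $M\ge CV^2k\log d$. This requirement is met. Indeed, $L\le k$ implies $n=O(\log k)$, so $\log V=O\{(k/L)\log^4k\}$.

On this event, (5) shows that $\|u^{(m)}_{\hat A_1^c}\|^2<\delta$ for at least one $m$. For that $m$, Condition 2 gives
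$$\sqrt k/2\le|\hat A_1\cap A|^{1/2}+\sqrt{k\delta},$$
which proves the first assertion. Under the additional assumption, $|A\setminus\hat A_1|\le4k\delta$. □

### Priors with a prescribed Laplace transform

The following lemma uses a truncated form of Bargmann's reproducing formula [2]. Put $c_0=10^{-5}$.

**Lemma 1.** *Let $J$ be sufficiently large and $p\le J/8$. Let $\Psi$ be holomorphic on the unit ball of $\mathbb C^p$, with $\Psi(0)=1$, $\Psi(\bar z)=\overline{\Psi(z)}$ and $|\Psi-1|\le1$. There is a probability measure $\pi_\Psi$ on $[-2,2]^p$ such that, whenever $\|\operatorname{Re}z\|\le c_0$,*
$$\Big|\int e^{Jz^\top x}\pi_\Psi(dx)-e^{Jz^\top z}\Psi(z)\mathbf 1\{\|z\|\le0.01\}\Big|\le e^{-c_0J}.$$

**Proof.** Let $W$ have independent real and imaginary parts, each $\mathcal N(0,I_p/J)$. Define
$$\nu(B)=\mathrm E\big[\Psi(W)\mathbf 1\{\|W\|<1,\ \operatorname{Re}W\in B\}\big].$$
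By conjugation symmetry, $\Psi$ may be replaced here by $\operatorname{Re}\Psi\in[0,2]$. Thus $\nu$ is a nonnegative measure on the real unit ball, of mass at most 2. Write $\hat\nu(z)=\int e^{Jz^\top x}\nu(dx)$.

Fix $\|z\|\le0.01$, and expand $\Phi(w)=e^{Jz^\top w/2}\Psi(w)$ into homogeneous polynomials $\Phi_j$. Cauchy's estimate gives $|\Phi_j(z)|\le2e^{J/200}100^{-j}$. Monomials in $W$ are orthogonal, and $\mathrm E|W_1|^{2j}=j!(2/J)^j$. Separating the radius of $W$ from its direction therefore gives
$$\hat\nu(z)=\mathrm E\big[e^{Jz^\top\bar W/2}\Phi(W)\mathbf 1\{\|W\|<1\}\big]=\sum_{j\ge0}\Phi_j(z)\Pr(\chi^2_{2p+2j}<J).$$
For $j\le J/8$, we have $\Pr(\chi^2_{2p+2j}\ge J)\le2^{p+j}e^{-J/4}\le e^{-J/14}$. Cauchy's estimate controls the remaining terms. Hence
$$\hat\nu(z)=e^{Jz^\top z/2}\Psi(z)+O(e^{-J/20}).\tag{6}$$

Let $\nu'$ be the restriction of $\mathcal N(0,I_p/J)$ to the unit ball. For all $z$ with $\|\operatorname{Re}z\|\le c_0$, the Cauchy–Schwarz inequality gives $\hat\nu'(z)=e^{Jz^\top z/2}+O(e^{-J/20})$. On this strip, both transforms are bounded by $2e^{c_0J}$.

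Take $\pi_\Psi$ to be $\nu*\nu'$ divided by its mass, which is $1+O(e^{-J/20})$. For $\|z\|\le0.01$, the claim follows from (6). For $\|z\|>0.01$, it follows from $|e^{Jz^\top z/2}|\le e^{J(c_0^2-5c_0)}$. □

### Two indistinguishable pairs of mixtures

**Proposition 1.** *Suppose that $n^2\log k=o(J)$ and $nLJ=o(k)$. In each case below, there are priors $\Pi_0,\Pi_1$ on $\Sigma$ for which the two mixture distributions of $n$ observations are within $e^{-cJ}$ in total variation, for a constant $c>0$ and all large $k$.*

*(I) The matrices are $k\times k$. Under $\Pi_0$, $\|\Sigma\|\le1$. Under $\Pi_1$, $\lambda_1=\lambda$, $\lambda_2\le1$, and the first eigenvector is uniform on the sphere.*

*(II) The matrices act on an orthogonal sum $\operatorname{span}(e,e')\oplus H$, where $e,e'$ are orthonormal and $3k/4\le\dim H\le k$. Numbers $\tau,s\in[k^{-1/2},1]$ satisfy $nLJ\tau=o(s)$. Under $\Pi_j$, $\lambda_1=\lambda$, $\lambda_2\le1$, and the first eigenvector is*
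$$j\tau e+\sqrt{1-s^2}\,e'+\sqrt{s^2-j\tau^2}\,\eta,\tag{7}$$
*with $\eta$ uniform on the unit sphere of $H$.*

**Proof.** The assumptions imply $\lambda\le L\le k$ and $n=O(\log k)$.

*Step 1: Interpolation nodes.* Let $t_a=\sin^2\{a\pi/(2n)\}$ for $a=0,\ldots,n$, and let $\ell_a$ be the corresponding Lagrange polynomials. For $\sigma>1$, the sign of $\ell_a(\sigma)$ is $T_n(2t_a-1)$, so $\sum_a|\ell_a(\sigma)|=T_n(2\sigma-1)$. On $[0,1]$, this sum is at most $1+(2/\pi)\log(n+1)$ [12, Theorem 15.2]. Since $\lambda\ge\lambda_0$,
$$\sup_{0\le\sigma\le\lambda}\sum_a|\ell_a(\sigma)|=O(L).\tag{8}$$

*Step 2: A family of covariances.* Let $x\in[-2,2]^p$, with $p=n$ in case (I) and $p=2n$ in case (II). Put $\kappa=k/(100n)$, and draw independent
$$N_a\sim\operatorname{Poisson}\{\kappa(3+x_a)\},\qquad a=1,\ldots,n.$$
Give $\Sigma$ the eigenvalue $t_a$ with multiplicity $2N_a+2$, and a further $N=\lfloor k/4\rfloor$ eigenvalues equal to $t_n=1$. Include one eigenvalue $\lambda$, except under hypothesis $j=0$ in case (I). The remaining eigenvalues are zero.

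The event $\sum_aN_a\le k/5$ has probability at least $1-e^{-ck}$, and on it there are at most $2k/3$ nonzero eigenvalues. The final priors are conditioned on this event. In the calculation we omit the conditioning and enlarge the space when necessary. This changes the laws of the statistics below by at most $e^{-ck}$.

In case (I), take Haar-distributed eigenvectors.

In case (II), let $\mu_\sigma$ denote the $2\times2$ compression to $(e,e')$ of the spectral projection at $\sigma$. Define
$$\psi_j=(j\tau,\sqrt{1-s^2})^\top,\quad\Gamma=\psi_1\psi_1^\top-\psi_0\psi_0^\top,\quad\Delta=\operatorname{diag}(1,s^2),\quad\kappa'=\frac{s}{32n\tau}.$$
Under hypothesis $j$, prescribe
$$\mu_\lambda=\psi_j\psi_j^\top,\qquad\mu_{t_a}=\frac{\Delta}{4n}+\kappa'x_{n+a}\Gamma\ \ (a\ge1),\qquad\mu_0=I_2-\mu_\lambda-\sum_{a\ge1}\mu_{t_a}.$$
Since $\pm\Gamma\preceq(2\tau/s)\Delta$, we have
$$\Delta/(8n)\preceq\mu_{t_a}\preceq3\Delta/(8n),\qquad\mu_0\succeq(5/8-2\tau/s)\Delta\succeq0.\tag{9}$$
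These compressions can be realized. Factor each $\mu_\sigma$ as $C_\sigma C_\sigma^\top$, with as many columns as the multiplicity of $\sigma$. The concatenation of the $C_\sigma$ has two orthonormal rows, and can be completed to an orthogonal matrix of eigenvectors. Finally, conjugate $\Sigma$ by a Haar-distributed orthogonal transformation of $H$. This gives (7).

*Step 3: Characteristic functions.* Let $X$ be the data matrix, with $n$ columns. In case (I), the maximal invariant under the orthogonal group is $X^\top X$. In case (II), the maximal invariant under the orthogonal group of $H$ is $(X^\top X,Y)$, where $Y=X^\top[e,e']$. Both mixtures are invariant, so their total variation distance equals that between the laws of this statistic.

For a real symmetric $n\times n$ matrix $\Omega$ and $\Xi\in\mathbb R^{n\times2}$, put
$$Q(\sigma)=\det(I-\mathrm i\sigma\Omega),\qquad Z(\sigma)=\frac\sigma2\,\Xi^\top(I-\mathrm i\sigma\Omega)^{-1}\Xi,\qquad h(\sigma)=\operatorname{tr}\{\Gamma Z(\sigma)\}.$$
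In case (I), all terms involving $\Xi$ are omitted. Gaussian integration along each eigenvector gives
$$\mathrm E\big[e^{\mathrm i\operatorname{tr}(\Omega X^\top X)/2+\mathrm i\operatorname{tr}(\Xi^\top Y)}\mid\Sigma\big]=\prod_\sigma Q(\sigma)^{-\operatorname{mult}(\sigma)/2}e^{-\operatorname{tr}\{\mu_\sigma Z(\sigma)\}}.\tag{10}$$
The square root is the branch that is continuous in $\sigma$ and equals 1 at $\sigma=0$.

Let $\phi_x^j$ be the average of (10) over the $N_a$ under hypothesis $j$. Define $z\in\mathbb C^p$ by
$$z_a=\frac\kappa J\{Q(t_a)^{-1}-1\},\qquad z_{n+a}=-\frac{\kappa'}Jh(t_a),\qquad a=1,\ldots,n.$$
Since $\mathrm EQ(t_a)^{-N_a}=e^{J(3+x_a)z_a}$,
$$\phi_x^j=\phi_0^j\,e^{Jz^\top x}.\tag{11}$$

Next, $|Q(\sigma)|\ge1$ and $\operatorname{Re}Z(\sigma)=\frac\sigma2\Xi^\top(I+\sigma^2\Omega^2)^{-1}\Xi\succeq0$. So every factor in (10) has modulus at most 1, and the $a$th Poisson factor has modulus at most $e^{-J|\operatorname{Re}z_a|}$. Put $\vartheta_a=\operatorname{Re}\operatorname{tr}\{\Delta Z(t_a)\}$. By (9) and the bound on $\Gamma$,
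$$\operatorname{Re}\operatorname{tr}\{\mu_{t_a}Z(t_a)\}\ge\vartheta_a/(8n),\qquad J|\operatorname{Re}z_{n+a}|\le\vartheta_a/(16n).$$
Using also $|Q(1)|^2\ge1+\|\Omega\|_F^2$, we obtain
$$|\phi_x^j|\le\mathcal B\,e^{-J\|\operatorname{Re}z\|},\qquad\mathcal B=(1+\|\Omega\|_F^2)^{-N/4}\exp\Big\{-\frac{s^2\|\Xi\|_F^2}{32n(1+\|\Omega\|_F^2)}\Big\}.\tag{12}$$

*Step 4: Cancelling the difference.* The sample size enters through one fact: **both $Q$ and $Qh$ are polynomials in $\sigma$ of degree at most $n$.** For $Qh$, this follows from the adjugate formula for the inverse. Moreover, $Q(0)=1$ and $h(0)=0$.

On the unit ball of $\mathbb C^p$, define $q_a(z)=(1+Jz_a/\kappa)^{-1}$ and
$$\mathcal Q(z)=1+\sum_{a=1}^n\ell_a(\lambda)\{q_a(z)-1\},\qquad\mathcal H(z)=-\frac{J}{\kappa'\mathcal Q(z)}\sum_{a=1}^n\ell_a(\lambda)q_a(z)z_{n+a}.$$
By (8) and the assumptions, $\mathcal Q=1+o(1)$ and $\mathcal H=o(1)$ uniformly on the ball. Hence Lemma 1 applies to $\Psi=\mathcal Q^{1/2}$ in case (I), and to $\Psi=e^{\mathcal H}$ in case (II).

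Suppose that $z=z(\Omega,\Xi)$ lies in the ball. Then $Q(t_a)=q_a(z)$, and Lagrange interpolation gives $Q(\lambda)=\mathcal Q(z)$ and $h(\lambda)=\mathcal H(z)$. By (8), it also gives $Q(\sigma)=1+o(1)$ throughout $[0,\lambda]$, so the branch in (10) is the principal one. The ratio $\phi_0^1/\phi_0^0$ equals $Q(\lambda)^{-1/2}$ in case (I), and $e^{-h(\lambda)}$ in case (II). In both cases,
$$\phi_0^1\,\Psi(z)=\phi_0^0.\tag{13}$$

Under hypothesis 1, draw $x$ from $\pi_\Psi$. Under hypothesis 0, draw it from the measure that Lemma 1 assigns to the constant function 1. Let $\phi^1,\phi^0$ be the resulting characteristic functions. We claim that everywhere
$$|\phi^1-\phi^0|\le2\mathcal B\,e^{-c_0J}.\tag{14}$$
If $\|\operatorname{Re}z\|>c_0$, this follows from (12). Otherwise, apply Lemma 1 to (11). The main terms either vanish or cancel by (13), and (12) bounds the errors.

*Step 5: Fourier inversion.* Integrating $\mathcal B$ over $\Xi$ gives $(32\pi n/s^2)^n(1+\|\Omega\|_F^2)^{n-N/4}$. Since $n^2=o(N)$ and $s\ge k^{-1/2}$, the full integral of $\mathcal B$ is at most $k^{O(n^2)}$ in either case. By (14), the two densities of the statistic differ uniformly by at most $k^{O(n^2)}e^{-c_0J}$.

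Outside an event of probability $O(e^{-ck})$, we have $\|X\|_F^2\le k^3$. The statistic then lies in a cube of volume $k^{O(n^2)}$. The total variation distance is therefore at most
$$k^{O(n^2)}e^{-c_0J}+O(e^{-ck}).$$
This proves the proposition, because $n^2\log k=o(J)$ and $J=o(k)$. □

### Proof of Theorem 1(b)

Take $J=k/(L\log^2k)$. The range of $M$ implies $J\ge\log M\,\log^3k\ge\log^4k$ and $n=O(\log k)$. Hence Proposition 1(I) applies, and $Me^{-cJ}\to0$.

Choose disjoint $k$-sets $B_1,\ldots,B_b$, where $b=\lfloor d/k\rfloor\to\infty$. Generate independent block-diagonal covariances for the datasets, giving any leftover variables unit variance. Under $\mathbb P_0$, draw every block independently from $\Pi_0$. Under $\mathbb P_j$, draw block $B_j$ from $\Pi_1$ instead, in every dataset. Then $A=B_j$ almost surely, and the laws of the data under $\mathbb P_j$ and $\mathbb P_0$ are within $Me^{-cJ}$ in total variation. Since $\sum_j\mathrm E_0|\hat A\cap B_j|\le k$, some $j$ satisfies
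$$\mathrm E_j|\hat A\cap B_j|\le k/b+kMe^{-cJ}=o(k).$$

It remains to check Condition 2. A uniform unit vector in $\mathbb R^k$ has $\mathrm E|u_i|\ge\sqrt{2/(\pi k)}$ and $\mathrm Eu_i^2=1/k$. By concentration on the sphere, the first inequality of the condition fails for some $m$ with probability at most $Me^{-ck}$. By the lower-tail inequality for sums of nonnegative variables, the second fails for some $i$ with probability at most $ke^{-cM}$. Both bounds tend to zero. Some fixed choice of covariances in the model therefore has $\mathrm E|\hat A\cap A|=o(k)$. □

### Proof of Theorem 2(b)

Choose disjoint sets $B,D$ with $|B|=k-r$ and $|D|=r$, noting that $r=o(k)$. Put
$$e=\mathbf 1_D/\sqrt r,\qquad e'=\mathbf 1_B/\sqrt{k-r},\qquad H=\mathbb R^B\cap e'^\perp,$$
$$\tau=\sqrt{r/k},\qquad s=\rho/\log M,\qquad J=\log^4M.$$
The assumption $r\ge1$ gives $L\log^7M\le\sqrt k$. Hence $n=O(\log k)$, $n^2\log k=o(J)$ and $nLJ=o(k)$. Also $nLJ\tau/s\le n/\log^2M\to0$.

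Apply Proposition 1(II) independently to each dataset, extending the covariances by zero to $\mathbb R^d$. The two laws of all the data are within $Me^{-cJ}=o(1)$ in total variation.

With probability at least $1-2Mk\exp(-c\log^{3/2}M)\to1$, every coordinate of every vector $\eta$ in (7) has modulus at most $k^{-1/2}\log^{3/4}M$. On this event, $A=B$ under hypothesis 0 and $A=B\cup D$ under hypothesis 1, and all loadings on $A$ equal $\{1+o(1)\}/\sqrt k$. Any two loading vectors are within distance $2s\le\rho$. Thus Conditions 1–3 hold.

An estimator with fewer than $r/2$ errors identifies the hypothesis. It must therefore fail with probability at least $1/2-o(1)$ under one of the priors, and hence at some fixed parameter in the model.

For estimation, $e^\top\bar u=0$ under hypothesis 0. Under hypothesis 1, $e^\top u^{(m)}=\tau$ and, after orienting $\bar u$, $\bar u^\top u^{(m)}=1-o(1)$ for every $m$. The eigenvector equation then gives $|e^\top\bar u|\ge\tau/2$. A unit estimator $\tilde u$ with sine error below $\tau/8$ identifies the hypothesis through the test $|e^\top\tilde u|>\tau/4$. Since $\tau/8\ge\rho/(12L\log^7M)$, the same argument completes the proof. □
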